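\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}

\title{Learning Kernel-Based Halfspaces in Time Subexponential\\ in the Inverse Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
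Shalev-Shwartz, Shamir and Sridharan showed in 2010 that kernel-based halfspaces with margin $1/L$ can be agnostically learned, under the zero-one loss, in time $\exp(O(L\log(L/\epsilon)))$. They asked whether the dependence on $L$ can be improved. We lower the power of $L$ in the exponent. Our algorithm runs in time $\exp(L^{80/81}\poly(\log(L)/\epsilon))$, works for every distribution and every kernel, and has error at most $\epsilon$ above the optimum. It performs linear regression over features built from the unlabeled sample. A feature map that is fixed in advance needs dimension $\exp(\Omega(L))$ to reach the same approximation quality.
\end{abstract}

\section{Introduction}

Kernel methods select a halfspace in a Reproducing Kernel Hilbert Space (RKHS) by minimizing a convex loss. When the labels are noisy, the minimizer can make far more mistakes than the best halfspace. This paper is about the computational price of competing with the best halfspace in the number of mistakes itself.

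We work in the model of Shalev-Shwartz, Shamir and Sridharan \cite{SSS}. Let $\X$ be the unit ball of an RKHS, accessed through its kernel, and let $\D$ be an arbitrary distribution over $\X\times\{0,1\}$. A predictor $h:\X\to[0,1]$ outputs the label $1$ with probability $h(x)$, so its zero-one error is
\[
\err_\D(h)=\E_{(x,y)\sim\D}|h(x)-y| .
\]
An algorithm $(\epsilon,\delta)$-learns a class $H$ if, from i.i.d.\ examples, it finds with probability at least $1-\delta$ a predictor $\hat h$, not necessarily in $H$, with $\err_\D(\hat h)\le\inf_{h\in H}\err_\D(h)+\epsilon$. Since the dimension may be infinite, the sign function is replaced by a Lipschitz transfer function. We allow all monotone ones at once:
\[
H_L=\{x\mapsto\phi(\inner{w,x}) : \|w\|\le1,\ \phi:[-1,1]\to[0,1]\text{ nondecreasing and $L$-Lipschitz}\}.
\]
This class contains the sigmoid, erf and piecewise-linear classes of \cite{SSS}, and $1/L$ plays the role of the margin.

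Polynomially many examples suffice to learn $H_L$, so the difficulty is computational. The algorithm of \cite{SSS} learns the sigmoid class in time $\exp(O(L\log(L/\epsilon)))$. The same paper rules out polynomial time under a cryptographic assumption, and leaves open whether the dependence on $L$ can be improved. To our knowledge, the power of $L$ in the exponent has not been lowered for this problem, even for constant $\epsilon$. We show that it can be lowered from $1$ to $80/81$.

The exponent in \cite{SSS} is the degree of a polynomial that follows $\phi$ on all of $[-1,1]$, and no fixed family of features does substantially better (Section~\ref{sec:hardness}). Our features depend on the unlabeled sample, and approximate each predictor only on average over that sample. The construction has three steps.
\begin{enumerate}
\item We partition the sample into cells in which linear and quadratic functions are well concentrated.
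\item In a given cell, the sharp transition of $\phi$ matters only if many points lie close to the decision boundary. In that case $\inner{w,x}$ is far from Gaussian. We exploit this to handle the component of $w$ in the directions of large variance.
\item The remaining component has small variance but possibly heavy tails. We split it into a light-tailed part, for which a Taylor polynomial suffices, and an average of gradients of a largest-eigenvalue function. That function has small curvature after a random perturbation, and small curvature yields few features.
\end{enumerate}
The last two steps share an approximation lemma inspired by quantum walks. The algorithm itself is classical.

Section~\ref{sec:main} states the results and derives them from three lemmas, which are proved in the appendices. Section~\ref{sec:hardness} recalls two known barriers that explain the form of the result. Section~\ref{sec:related} covers related work, and Section~\ref{sec:discussion} lists open questions.

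\section{Main Results}\label{sec:main}

We count operations on real numbers. Kernel evaluations, Gaussian sampling, eigendecompositions, matrix exponentials and linear programming are treated as polynomial-time primitives.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. For all $L\ge3$, all $\epsilon,\delta\in(0,1/2)$ and every distribution $\D$, the class $H_L$ can be $(\epsilon,\delta)$-learned with sample size, training time and prediction time at most
\[
\exp\!\Big(L^{80/81}\,\big(\log(L)/\epsilon\big)^{C}\Big)\cdot\log^2(1/\delta).
\]
\end{theorem}

In particular, for some absolute constant $c>0$, the exponent is $O(L^{0.99})$ whenever $\epsilon\ge L^{-c}$. As observed in \cite{SSS}, the piecewise-linear transfer function with $L=1/(2\mu)$ has error at most the $\mu$-margin error. This gives the following.

\begin{corollary}
For $\mu\le1/6$, in time $\exp(\mu^{-80/81}\poly(\log(1/\mu)/\epsilon))$ one can find, with high probability, a predictor whose error is at most
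\[
\inf_{\|w\|\le1}\prob\big[(2y-1)\inner{w,x}\le\mu\big]+\epsilon .
\]
\end{corollary}

We first reduce Theorem~\ref{thm:main} to a statement about a finite set of unlabeled points. From now on, except in that reduction, $L$ exceeds a large absolute constant and $1/L\le\epsilon\le1/2$. Put
\[
K=L^{80/81},\qquad \ell=\log(L)/\epsilon ,
\]
and write $a\lesssim b$ if $a\le\ell^{O(1)}b$. All hidden constants are absolute. Note that $\ell\le L^2$.

A linear space of functions on at most $m$ points is \emph{small} if it has a spanning set of size $\exp(K\ell^{O(1)})$ that we can construct in time $\poly(m)\exp(K\ell^{O(1)})$. A sum of $\exp(K\ell^{O(1)})$ small spaces is small, and so is the span of the pointwise products of two small spaces. For a function $f$ on a finite set, $\|f\|_1$ is the average of $|f|$. Let $\rho(a)=\min\{1,\max\{0,(1+a)/2\}\}$ be the unit ramp.

\begin{theorem}\label{thm:features}
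Given $m$ points in the unit ball of $\reals^d$, where $d\le L^4$, one can construct a random small space $V$ of real functions on these points such that, for all $\|u\|\le L$ and $|b|\le L$,
\[
\E_V\min_{F\in V}\big\|F-\rho(\inner{u,\cdot}+b)\big\|_1=O(\epsilon).
\]
\end{theorem}

The bound on $\dim V$ does not depend on $m$, and this is what allows generalization.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:features}]
We may assume that $L$ is large. Let $L'=L/\epsilon$ and fix $h=\phi(\inner{w,\cdot})\in H_L$. For each multiple $i\epsilon$ in the range of $\phi$, choose $b_i$ with $\phi(b_i)=i\epsilon$. The $b_i$ are at least $1/L'$ apart. Hence $\phi(a)$ is uniformly within $O(\epsilon)$ of $\phi(-1)+\epsilon\sum_i\rho(L'(a-b_i))$.

Given finitely many points of $\X$, use their Gram matrix to project them onto the top $d=\lfloor L'^4\rfloor$ eigenvectors of their second moment operator. The discarded eigenvalues are at most $1/d$, so $L'\inner{w,x}$ changes by $O(\epsilon)$ on average. Apply Theorem~\ref{thm:features} with $L'$ in place of $L$, and add the constant function. We obtain a space $V$ whose expected distance from $h$ is $O(\epsilon)$, and whose dimension is at most $D=\exp(L^{80/81}\ell^{O(1)})$.

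Let $m=\lceil D/\epsilon^3\rceil$. The learner stores $m$ labeled examples, $m-1$ unlabeled examples, a random permutation and a random seed. To predict at $x$, it adds $x$ to the stored points, permutes the $2m$ points and constructs $V$. It then minimizes the absolute loss on the labeled points over $F\in V$, which is a linear program. It outputs $F(x)$ clipped to $[0,1]$.

Suppose that $(x,y)\sim\D$. Given the permuted list, all of its labels and $V$, the labeled half is a uniformly random half, and $x$ is uniform in the other half. The clipped functions have pseudo-dimension at most $D$, so they have an $\epsilon$-cover in $\|\cdot\|_1$ of size $(1/\epsilon)^{O(D)}$ \cite{Haussler}. By Hoeffding's inequality for sampling without replacement, the largest gap between their losses on the two halves has expectation $O(\epsilon)$. The training loss is at most that of $h$ plus twice the distance from $h$ to $V$. Therefore $\E\,\err_\D(\hat h)\le\err_\D(h)+O(\epsilon)$.

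By Markov's inequality, one run has error at most $\epsilon$ above this expectation with probability at least $\epsilon/2$. Perform $O(\log(1/\delta)/\epsilon)$ independent runs, select the best on a validation set, and rescale $\epsilon$.
\end{proof}

It remains to construct the features. Define
\[
n_1=K^{7/5},\qquad n_2=K^{31/20},\qquad \lambda_j=n_j/K .
\]
A \emph{cell} is a subset $S$ of the $m$ points, with repeated points treated as distinct. Let $P$ be the uniform distribution on $S$ and let $\Sigma$ be its covariance. Inside a cell we translate the points to have mean zero, so $\|x\|\le2$ and $\tr\,\Sigma\le1$. For $j=1,2$ put
\[
A_j=(\Sigma+I/n_j)^{-1},\qquad z_j=A_j^{1/2}x,\qquad \kappa_j(x,x')=x^\top A_jx',\qquad |u|_j=\|A_j^{-1/2}u\| .
\]
Then $\E z_jz_j^\top\preceq I$, $\E\|z_j\|^2\le n_j$ and $\E_{P\times P}\kappa_j^2\le n_j$. One may think of $z_j$ as isotropic in dimension $n_j$. The cell is \emph{regular} if the following hold for $j=1,2$:
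\begin{itemize}
\item[(R1)] $\|z_j\|^2\le4n_j/\epsilon$ at every point.
\item[(R2)] $\|\E_Qz_j\|^2\le O(\lambda_j)\,(1+\KL(Q\|P))$ for every distribution $Q$ on $S$.
\item[(R3)] $\|\E[f\cdot(z_jz_j^\top-\E z_jz_j^\top)]\|_F^2\lesssim\lambda_j\E|f|^2$ for every $f:S\to\mathbb{C}$.
\item[(R4)] $\E_{P\times P}\exp(|\kappa_1|/\theta)\le2$, where $\theta=K^{4/5}\ell^{O(1)}$.
\end{itemize}

\begin{lemma}\label{lem:partition}
In time $\poly(m)e^{O(K/\epsilon)}$ one can find at most $e^{4K/\epsilon}$ disjoint cells that cover all but an $\epsilon$ fraction of the points. With probability at least $1-\epsilon$, all of them are regular.
\end{lemma}

Call $u$ \emph{concentrated} on a cell if $\|u\|\le L$ and $P[|\inner{u,x}+b|\le1]\ge\epsilon$ for some $b$. The next lemma handles a concentrated vector up to a remainder of small variance.

\begin{lemma}\label{lem:large}
For each regular cell and each $|t|\le1/\epsilon$, there is a random small space $V_t$ of complex functions with the following property. For every concentrated $u$ there is a vector $\bar u$, determined by $u$ and the cell, such that $|u-\bar u|_2\le17\epsilon^{-2}L/\sqrt{n_2}$ and
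\[
\E\min_{F\in V_t,\ |F|\le2}\big\|F-e^{it\inner{\bar u,x}}\big\|_1=O(1/\ell).
\]
\end{lemma}

The last lemma handles the remainder, which need not be concentrated.

\begin{lemma}\label{lem:small}
Let $B=17\epsilon^{-3}L/\sqrt{n_2}$. For each regular cell there is a small space $V'$ of complex functions such that, for every $\|w\|\le B$,
\[
\min_{F\in V'}\big\|F-e^{i\inner{w,z_2}}\big\|_1=O(1/\ell).
\]
\end{lemma}

The method behind Lemma~\ref{lem:small} improves on the exponent $L$ only when $n_2$ is polynomially larger than $K^{3/2}$. Property (R4) lets Lemma~\ref{lem:large} pass this threshold, and balancing the two gives $80/81$.

\begin{proof}[Proof of Theorem~\ref{thm:features}]
By Lemma~\ref{lem:partition}, it suffices to treat one regular cell. We then extend the functions of each cell by zero and add up the spaces.

Let $a=\inner{u,x}+b$ before centering, so $|a|\le2L$. Let $\tau_0$ be the least number that is at least $1$ and satisfies $P[|a|\le\tau_0]\ge\epsilon$. The functions $\rho(a)$ and $\rho(a/\tau_0)$ differ with probability less than $\epsilon$. Dividing $(u,b)$ by $\tau_0$, we may therefore assume that $u$ is concentrated.

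Extend $\rho$ from $[-2L,2L]$ to a trapezoidal wave of period $8L$. Its $q$-th Fourier coefficient is $O(\min\{1/|q|,L/q^2\})$. Keeping the terms with $|q|\le L/\epsilon$ gives a uniform $O(\epsilon)$-approximation $\sum_tc_te^{ita}$. Here $t$ ranges over a fixed set of $O(L/\epsilon)$ frequencies in $[-1/\epsilon,1/\epsilon]$, and $\sum_t|c_t|=O(\log L)$.

Up to a constant of modulus one, $e^{ita}$ equals
\[
e^{it\inner{\bar u,x}}\cdot e^{i\inner{w,z_2}},\qquad w=tA_2^{-1/2}(u-\bar u),\quad\|w\|\le B .
\]
Approximate the two factors by Lemmas~\ref{lem:large} and~\ref{lem:small}. The first approximant is bounded by $2$, so the product has expected error $O(1/\ell)$. Summing over $t$ gives error $O(\log(L)/\ell)=O(\epsilon)$. We let $V$ be spanned by the real and imaginary parts of the products of $V_t$ and $V'$, over all $t$.
\end{proof}

\section{Hardness}\label{sec:hardness}

Two known results explain the form of Theorem~\ref{thm:main}. Neither is used in the proofs.

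First, the features must depend on the data. By the minimax theorem, a fixed space that approximates a function on average under every distribution on a finite domain also approximates it pointwise. Majorities of literals over $\{\pm1\}^n$ belong to $H_L$ with $L=O(n)$. Majority has approximate degree $\Omega(n)$ \cite{Paturi}. The pattern matrix method \cite{Sherstov} then shows that approximating all these functions pointwise, to a small constant error, requires dimension $2^{\Omega(L)}$.

Second, the dependence on $\epsilon$ cannot easily be made as mild as in \cite{SSS}. Agnostically learning the same majorities with $\epsilon=\Theta(n^{-1/2})$ solves the problem of learning parities with noise on $n$ bits \cite{KKMS}. The best known algorithm for that problem takes time $2^{O(n/\log n)}$ \cite{BKW}. Replacing $\poly(1/\epsilon)$ by $\poly(\log(1/\epsilon))$ in our exponent would improve this to $2^{n^{1-\Omega(1)}}$.

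\section{Related work}\label{sec:related}

Regression with the absolute loss was introduced into the agnostic learning of halfspaces by Kalai, Klivans, Mansour and Servedio \cite{KKMS}, under distributional assumptions. The distribution-free kernel version is due to \cite{SSS}, the work closest to ours.

\subsection{Margin analysis}

For proper learning at constant accuracy, the complexity is $\exp(\tilde O(L^2))$ \cite{BS,DKM}, and this is essentially optimal under the randomized exponential time hypothesis \cite{DKM}. Birnbaum and Shalev-Shwartz \cite{BSS} reduce the exponent to about $L/\alpha$ by allowing the error to be $\alpha$ times the optimum. Daniely, Linial and Shalev-Shwartz \cite{DLS} prove strong limitations for kernel methods and other generalized linear methods. Theorem~\ref{thm:main} saves a power of $L$ with no multiplicative loss in the error.

\subsection{Bounds in terms of the dimension}

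Diakonikolas, Kane and Ren \cite{DKR} use the marginal distribution to beat polynomial regression for disjunctions. Alman, Patel and Servedio \cite{APS} learn functions of a constant number of halfspaces in $\reals^n$ in time $2^{\tilde O(\sqrt n)}$, without noise. Esfandiari and Hajiaghayi \cite{EH} agnostically learn halfspaces and their compositions on $\{0,1\}^n$ in time $2^{O(n/\log\log n)}$. A random projection that preserves the margin leaves about $L^2$ dimensions. So even an agnostic learner running in time $2^{\sqrt n}$ would not improve on \cite{SSS} by this route.

\subsection{Techniques}

The proof of (R4) uses conditioning to reduce pairwise mutual information, as in \cite{RT}. The estimator in Appendix~\ref{app:large} is built on the failure of Stein's identity, as in non-Gaussian component analysis \cite{Blanchard}. Appendix~\ref{app:operator} follows the principle that quantum protocols give low-rank approximations \cite{BdW}. Its separation of setup cost from update cost is modelled on Ambainis's quantum walk \cite{Ambainis}. Its square root comes from spectral gap amplification \cite{SB}; see \cite{HJ} for related savings in simulating dissipative dynamics. Bounding curvature by a Gaussian perturbation, as we do in Appendix~\ref{app:small}, is familiar from random-field models \cite{AW} and from online learning \cite{ALST}.

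\section{Discussion}\label{sec:discussion}

At constant accuracy, $\exp(L)$ is a barrier for fixed feature maps but not for the learning problem. Our result is asymptotic, and the algorithm is not practical. It also does not determine the right exponent. We have no reason to think that $80/81$ is optimal, and we know of no lower bound of the form $\exp(L^{c})$ at constant accuracy. Whether time $\exp(L^{o(1)})$ is possible remains open. A more modest goal is to extend Lemma~\ref{lem:large} to $n_2$ close to $K^2$. With the method of Lemma~\ref{lem:small}, this would give the power $8/9$.

\appendix

\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

Let $J=4K/\epsilon$. For a cell $S$ and a nonempty $C\subseteq S$, let $e_1,\dots,e_d>-1$ be the eigenvalues of $\Cov_C(z_j)-\Cov_S(z_j)$. Define
\[
\gamma_j(C)=\|\E_Cz_j\|^2+\sum_i\big(e_i-\log(1+e_i)\big),\qquad h(C)=\min\{\log(e/P(C)),\,J\}.
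\]
Call $C$ \emph{informative} if $\gamma_j(C)>\lambda_jh(C)$ for some $j$. For a symmetric matrix $M$, let $q_M=z_j^\top Mz_j-\E z_j^\top Mz_j$. Since $a-\log(1+a)\ge\frac14\min\{a^2,|a|\}$, separating the eigenvalues $e_i\le1$ from the others gives
\begin{equation}\label{eq:quad}
|\E_Cq_M|\le2\|M\|_F\sqrt{\gamma_j(C)}+4\|M\|\,\gamma_j(C).
\end{equation}

\paragraph{The procedure.}
The \emph{level sets} of a function on $S$ are, for each $r$, the $r$ points with the largest values and the $r$ points with the smallest values. Start with a single cell. In each cell, test all singletons, and test the level sets of the following functions for $j=1,2$.
\begin{itemize}
\item[(a)] $\inner{\hat\mu,z_j}$, where $\hat\mu$ is the average of $z_j$ over $p$ independent random points of $S$. For each $p\le3J$ we make $\lceil2e^{3J}\log(4m/\epsilon)\rceil$ trials.
\item[(b)] $q_M$ for each dyadic part $M$ of $M^*$. Here $M^*$ maximizes $\E q_M^2$ subject to $\|M\|_F=1$, which is an eigenvector computation. A dyadic part is the spectral part of $M^*$ with eigenvalues of modulus in $(2^{-i-1},2^{-i}]$, where $0\le i\le3\log_2L$.
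\item[(c)] $\kappa_1(x,\cdot)$ for each $x\in S$.
\end{itemize}
If a tested set $C$ is informative, split $S$ into $C$ and $S\setminus C$ and recurse. An informative set is a proper subset, so there are fewer than $m$ splits. Finally, discard the leaves that contain less than an $e^{-J}$ fraction of all points.

\paragraph{Few points are discarded.}
Let $U$ be the uniform distribution on all points, and let
\[
\Psi(S)=\sum_{j=1,2}n_j^{-1}\log\det(I+n_j\Sigma_S)\in[0,2].
\]
Passing from $S$ to $C$ changes the $j$-th log-determinant by $\sum_i\log(1+e_i)$. By the law of total variance, $\|\E_Cz_j\|^2+\sum_ie_i$ averages to zero over the two children. Hence the average decrease of $\Psi$ equals the average of $\sum_j\gamma_j/n_j$ over the children, which is at least $P(C)h(C)/K$. Summing over all splits gives $\sum U(C)h(C)\le2K$.

For a point $x$, the quantity $\log(1/U(\text{leaf of }x))$ is the sum of $\log(1/P(\text{child}))$ along its path. A split with $P(C)=p$ satisfies
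\[
p\min\{J,\log(1/p)\}+(1-p)\log\tfrac1{1-p}\le2p\,h(C).
\]
Thus $\E_U\min\{J,\log(1/U(\text{leaf}))\}\le4K=\epsilon J$. By Markov's inequality, at most an $\epsilon$ fraction is discarded.

It remains to show that the leaves are regular. We omit the index $j$. Property (R1) holds because no singleton is informative, which gives $\|z\|^2\le\lambda J$.

\paragraph{Property (R2).}
Suppose that a cell satisfies (R1) but has a subset $C$ with $\|\mu\|^2>4\lambda\iota$, where $\mu=\E_Cz$ and $\iota=\log(e/P(C))$. Let $p=\lceil8\lambda J/\|\mu\|^2\rceil$, so that $p\iota\le3J$. With probability at least $e^{-3J}$, all $p$ points of a trial lie in $C$. Given this, $\|\hat\mu-\mu\|\le\|\mu\|/2$ with probability at least $1/2$, by Chebyshev's inequality. In that event, the $|C|$ points that are extreme in direction $\hat\mu$ have a mean of norm at least $\|\mu\|/2$, so they form an informative set.

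A union bound over the fewer than $2m$ cells shows that, with probability at least $1-\epsilon$, no leaf has such a subset. Then $P[\inner{v,z}\ge t]\le e^{1-t^2/(4\lambda)}$ for all unit $v$ and $t>0$. Hence $\E\exp(\inner{v,z}^2/(8\lambda))=O(1)$, and (R2) follows from the inequality $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.

\paragraph{Property (R3).}
Let $M$ be a dyadic part of $M^*$. By \eqref{eq:quad} and test (b), we have $|q_M|\le a+b$ outside a set of probability $2L^{-10}$, where $a\lesssim\sqrt\lambda$ and $b\lesssim\lambda\|M\|$. The exceptional set contributes $O(1)$ to $\E q_M^2$, since $\|z\|^2\le4L^3$. Elsewhere $q_M^2\le4a^2+2b|q_M|$. Moreover, $\E|q_M|\le2\|M\|_{\tr}$ and $\|M\|\|M\|_{\tr}\le2\|M\|_F^2\le2$. Thus $\E q_M^2\lesssim\lambda$.

There are $O(\log L)$ parts, and the rest of $M^*$ has norm at most $L^{-3}$. So $\E q_{M^*}^2\lesssim\lambda$, and (R3) follows by duality and Cauchy--Schwarz.

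\paragraph{Property (R4).}
Here $j=1$. Fix $t>0$ and one of the events $\{\kappa\ge t\}$ and $\{\kappa\le-t\}$. Suppose that it has probability $e^{1-\iota}>0$ under $P\times P$. It suffices to show that $t\lesssim\iota K^{4/5}$. Since $t\le\lambda J$, we may assume $\iota\le J$.

Draw $(x,x_1)$ from $P\times P$ conditioned on the event. This law has divergence at most $\iota$ from $P\times P$. Given $x$, the point $x_1$ is uniform on a set $C_x$ tested in (c). Let $x_2,x_3,\dots$ be further independent draws from $C_x$. Write $z$ for the vector associated with $x$, and put $f=\E_{C_x}z'$, where $z'$ is the vector of a point of $C_x$. Then $t\le|\E\inner{z,f}|$.

We have $\prob[\log(e/P(C_x))\ge\iota+a]\le e^{-a}$, so $\E h(C_x)^2=O(\iota^2)$. By \eqref{eq:quad} and $\lambda^2\le n$,
\[
W^2:=\E\big\|\E_{C_x}z'z'^\top\big\|_F^2=O(n+\lambda^2\iota^2)=O(n\iota^2).
\]

Let $\F_r$ be generated by $x_1,\dots,x_r$. Put $z^{(r)}=\E[z|\F_r]$ and $f^{(r)}=\E[f|\F_r]$. The law of $x$ given $\F_r$ has expected divergence from $P$ at most $\iota+I(x;x_1,\dots,x_r)\le(r+1)\iota$. So (R2) gives
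\begin{equation}\label{eq:zr}
\E\|z^{(r)}\|^2=O(\lambda(r+1)\iota),\qquad\text{and similarly}\qquad\|f^{(0)}\|^2=O(\lambda\iota).
\end{equation}

By exchangeability and the chain rule,
\[
\sum_{i=0}^rI(x_{i+1};x_{i+2}|\F_i)=I(x_1,\dots,x_{r+1};x_{r+2})\le I(x;x_1)\le\iota .
\]
Choose $i\le r$ whose term is at most $\iota/(r+1)$. Let $\pi$ be the law of $(x_1,\dots,x_{i+2})$. Let $\pi'$ be obtained from it by making the last two points independent given $\F_i$. For $\kappa=\kappa(x_{i+1},x_{i+2})$ we have $\E_\pi\kappa^2=W^2$, and $\E_{\pi'}\kappa^2\le W^2$ by Jensen's inequality. Since $\sum(\sqrt\pi-\sqrt{\pi'})^2\le\KL(\pi\|\pi')$, Cauchy--Schwarz gives
\begin{equation}\label{eq:fr}
\E\|f-f^{(r)}\|^2\le\E\|f-f^{(i)}\|^2=\E_\pi\kappa-\E_{\pi'}\kappa\le2W\sqrt{\iota/(r+1)} .
\end{equation}

Let $r_a=2^a-1$, and choose $p$ with $2^p\le J/\iota<2^{p+1}$. Then
\[
\E\inner{z,f}=\inner{z^{(0)},f^{(0)}}+\sum_{a<p}\E\inner{z^{(r_{a+1})},f^{(r_{a+1})}-f^{(r_a)}}+\E\inner{z,f-f^{(r_p)}} .
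\]
By \eqref{eq:zr} and \eqref{eq:fr}, the $a$-th summand is $O\big(\sqrt{\lambda\iota2^a}\,(W^2\iota2^{-a})^{1/4}\big)$. By (R1), the last term obeys the same bound with $a=p$. These bounds grow geometrically, so
\[
t=O\big(\lambda\iota+\sqrt{\lambda J}\,(W^2\iota^2/J)^{1/4}\big)=O\big(\iota(\lambda+\lambda^{1/2}J^{1/4}n^{1/4})\big)\lesssim\iota K^{4/5}.
\]
This completes the proof of Lemma~\ref{lem:partition}.\qed

\section{Features from operators}\label{app:operator}

In the next lemma the learner knows $X_x$, $\G_j$ and $r_j$. The objects $\W$, $\Phi$ and $M_j$ may depend on the unknown weight vector, since they affect only the coefficients of the features. The saving is that the cost grows with $\sqrt{\|M_j\|}$ rather than with $\|M_j\|$.

\begin{lemma}\label{lem:operator}
Let $\V$ be a finite-dimensional complex Hilbert space. Suppose that we are given Hermitian operators $X_x$ on $\V$, for $x\in S$, of norm $L^{O(1)}$. Suppose also that we are given nonempty finite sets $\G_1,\G_2$ of operators on $\V$ and numbers $r_1\ge r_2\ge1$ with
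\[
\log\dim\V+r_1\log(2|\G_1|)+r_2\log(2|\G_2|)\lesssim K .
\]
Then there is a small space with the following property. Let $\W$ be any Hilbert space and let $\Phi\in\W\otimes\V$ be a unit vector. Let $M_j=\sum_{G\in\G_j}C_{j,G}\otimes G$, with bounded $C_{j,G}$, satisfy $0\preceq M_j\preceq r_j^2I$ and $M_j\Phi=0$. Put $M=M_1+M_2$. Suppose that $h(x)\in\reals$ and $\beta(x)\ge0$ satisfy
\begin{equation}\label{eq:form}
|\inner{\psi,(I\otimes X_x-h(x))\Phi}|^2\le\beta(x)^2\inner{\psi,M\psi}\qquad\text{for all }\psi .
\end{equation}
Then the space contains a function $F$ with $|F|\le2$ and $|F(x)-e^{ih(x)}|\le\beta(x)+L^{-2}$ for all $x$.
\end{lemma}

\begin{proof}
Write $X=I\otimes X_x$, $\psi_t=e^{t(iX-M)}\Phi$ and $F_0(x)=\inner{\Phi,\psi_1}$. Since $\frac{d}{dt}\|\psi_t\|^2=-2\inner{\psi_t,M\psi_t}$, we have $|F_0|\le1$ and $\int_0^1\inner{\psi_t,M\psi_t}dt\le1/2$. Since $M\Phi=0$, the derivative of $e^{-iht}\inner{\Phi,\psi_t}$ has modulus $|\inner{\psi_t,(X-h)\Phi}|$. So \eqref{eq:form} gives $|F_0-e^{ih}|\le\beta$. It remains to approximate $F_0$ uniformly within $L^{-2}$.

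Let $R_\omega=(I+M-i(X-\omega))^{-1}$. Apply Fourier inversion to $t\mapsto e^{-t}\inner{\Phi,\psi_t}$, extended to $t<0$ by conjugation. This gives
\[
F_0=\frac e\pi\int_{\reals}e^{i\omega}\,\re\inner{\Phi,R_\omega\Phi}\,d\omega .
\]
The integrand has modulus at most $L^{O(1)}/(1+\omega^2)$, because the Hermitian part of $R_\omega$ is $R_\omega^*(I+M)R_\omega$. Next, let
\[
Y_\omega(\zeta_1,\zeta_2)=\begin{pmatrix}X-\omega&\zeta_1\sqrt{M_1}&\zeta_2\sqrt{M_2}\\ \zeta_1\sqrt{M_1}&0&0\\ \zeta_2\sqrt{M_2}&0&0\end{pmatrix}.
\]
By the Schur complement formula, $R_\omega$ is the top left block of
\[
(I-iY_\omega(1,1))^{-1}=\int_0^\infty e^{-t}e^{itY_\omega(1,1)}\,dt .
\]
Truncate the integrals to $|\omega|\le L^{O(1)}$ and $t\le T=O(\log L)$, and replace them by Riemann sums on fixed grids of size $L^{O(1)}$. This changes $F_0$ by at most $L^{-3}$, and the weights have total modulus $L^{O(1)}$. We will close the space under conjugation. So it suffices, for each grid point and a large constant $c$, to approximate within $L^{-c}$ the value at $(1,1)$ of the entire function
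\[
f(\zeta_1,\zeta_2)=\inner{\Phi,[e^{itY_\omega(\zeta_1,\zeta_2)}]_{11}\Phi}.
\]

The exponential of $i$ times a Hermitian operator is unitary. Hence $|f(1,\zeta_2)|\le e^{2Tr_2}$ for $|\zeta_2|\le2$, and $|f|\le e^{4Tr_1}$ for $|\zeta_1|,|\zeta_2|\le2$. By Cauchy's estimates, the first bound lets us drop all terms whose degree in $\zeta_2$ exceeds some $d_2=O(r_2\log L)$. The second then lets us drop the terms whose degree in $\zeta_1$ exceeds some $d_1=O(r_1\log L)$.

Expand the remaining coefficients in the Dyson series around $Y_\omega(0,0)$. A path that leaves the first block through $\sqrt{M_j}$ must return through $\sqrt{M_j}$, and no evolution takes place in between. So each coefficient is a sum of iterated integrals of
\[
\inner{\Phi,\ e^{it_0(X-\omega)}M_{j_1}e^{it_1(X-\omega)}\cdots M_{j_p}e^{it_p(X-\omega)}\,\Phi},
\]
in which $M_j$ occurs at most $d_j$ times. Substitute $M_j=\sum_GC_{j,G}\otimes G$. Since $X$ acts only on $\V$, the result is a linear combination, with coefficients independent of $x$, of the matrix entries of the same integrals of
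\[
e^{it_0(X_x-\omega)}G_1e^{it_1(X_x-\omega)}\cdots G_pe^{it_p(X_x-\omega)} .
\]
These entries are our features. Their number is at most $L^{O(1)}(\dim\V)^2\prod_j(2|\G_j|)^{d_j}=\exp(K\ell^{O(1)})$. Each integral is the corner block of $e^{itZ}$, where $Z$ is block bidiagonal with diagonal $X_x-\omega,0,X_x-\omega,\dots,0,X_x-\omega$ and superdiagonal $G_1,I,\dots,G_p,I$. So the features can be computed in the required time.
\end{proof}

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}

The main step is a nearly unbiased estimator of a concentrated vector from a Gaussian observation. For the parameters we use, its variance is polynomially smaller than that of the observation.

\begin{lemma}\label{lem:estimator}
Fix a regular cell, $j\in\{1,2\}$, $\tau\ge1$ and $\sigma>0$. Put $s=\sigma^2/\tau^2$, and assume that $s\theta\log L\le1$. There is a list of $L^{O(1)}$ maps $\hat u:\reals^d\to\reals^d$, each computable in time $\poly(m,L)$, with the following property. For every concentrated $u$, one of the maps satisfies, for $v\sim\mathcal N(u,\sigma^2A_1)$,
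\begin{align}
|\E\hat u(v)-u|_j&\le L/\sqrt{n_j}+16\tau/\epsilon^2,\label{eq:bias}\\
\E|\hat u(v)-\E\hat u(v)|_j^2&\lesssim\sigma^2\big(\lambda_j+s\lambda_jn_1+s^2\theta^2\sqrt{n_1n_j}\big).\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
The function $\int_{-1}^1(1-|t|)e^{ita}dt$ is nonnegative, and is at least $0.9$ for $|a|\le1$. Substitute $a=(\inner{u,x}+b)/\tau$ and average over the cell. The range $|t|\le\epsilon/4$ contributes at most $\epsilon/2$. Hence $|\E e^{ic\inner{u,x}}|\ge0.4\epsilon$ for some $c\in[\epsilon/(4\tau),1/\tau]$.

Round $c$ to a grid of mesh $L^{-3}$ in this interval, and put $f=e^{ic\inner{u,x}}$. Round $\E f$ to a point $\alpha$ of a complex grid, so that $|\alpha-\E f|\le L^{-2}$ and $|\alpha|\ge\epsilon/4$. The list has one map for each pair $(c,\alpha)$:
\[
\hat u(v)=\re A_j\Big(\Sigma v-\frac{\Omega(v)}{ic\alpha}\Big),\qquad \Omega(v)=\E_x\big[e^{ic\inner{v,x}+c^2\sigma^2\|z_1\|^2/2}\,x\big].
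\]
We have $\E_v\Omega(v)=\E[fx]$ and $I-A_j\Sigma=A_j/n_j$. So the left side of \eqref{eq:bias} is at most $\|A_j^{1/2}u\|/n_j+\|\E[fz_j]\|/(c|\alpha|)$. Since $\|\E[fz_j]\|\le1$, this proves \eqref{eq:bias}.

Write $v=u+\sigma A_1^{1/2}g$ with $g$ standard Gaussian, and let $s_0=c^2\sigma^2\le s$. Expand $e^{i\sqrt{s_0}\inner{g,z_1}+s_0\|z_1\|^2/2}$ in Hermite polynomials of $g$. With $Z=\E z_jz_1^\top$, the left side of \eqref{eq:var} is at most
\[
\frac{\sigma^2}{|\alpha|^2}\Big(\big\|\E[fz_jz_1^\top]-\alpha Z\big\|_F^2+\sum_{p\ge2}\frac{s_0^{p-1}}{p!}\big\|\E[f\,z_j\otimes z_1^{\otimes p}]\big\|_F^2\Big).
\]
The vector $z_1$ is the image of $z_j$ under a linear contraction, so (R3) applies to $z_jz_1^\top-Z$. Also $\|Z\|_F^2\le n_1$. Hence the first term in parentheses is $\lesssim\lambda_j$.

For $p=2$, apply (R3) to $f$ times each coordinate of $z_1$, and sum over the coordinates. The squared norm is $\lesssim\lambda_jn_1+\|\E[fz_1]\|^2\|Z\|_F^2\lesssim\lambda_jn_1$.

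For $p\ge3$, the squared norm equals $\E_{P\times P}[f(x)\overline{f(x')}\kappa_j\kappa_1^p]$. So these terms sum to at most $s^2\,\E[|\kappa_j||\kappa_1|^3e^{s|\kappa_1|}]$. By (R1) and (R4), the range $|\kappa_1|>c'\theta\log L$ contributes at most $1$ to this expectation, for a large constant $c'$. The remaining range contributes $\lesssim\theta^2\E|\kappa_j\kappa_1|\le\theta^2\sqrt{n_1n_j}$.
\end{proof}

We use this lemma twice. Let $N=\lceil K\ell^{c}\rceil$ for a sufficiently large constant $c$, and let $\Delta_1=128\epsilon^{-2}L/\sqrt{n_1}$.

\paragraph{A list of coarse approximations.}
Suppose that we know $u_0$ with $|u-u_0|_1\le\Delta$, where $\Delta\ge\Delta_1$. Initially $u_0=0$ and $\Delta=\max\{2L,\Delta_1\}$. Apply Lemma~\ref{lem:estimator} with $j=1$, $\tau=\epsilon^2\Delta/128$ and $\sigma^2=\Delta^2/N$. Then $s=128^2/(\epsilon^4N)$, so the hypothesis holds. The bias is at most $\Delta/4$. Since $\lambda_1n_1=K^{9/5}$ and $\theta^2n_1\lesssim K^3$, the variance is $\lesssim\Delta^2K/N$. This is at most $\Delta^2/32$ when $c$ is large. Thus $|\hat u(v)-u|_1\le\Delta/2$ with probability at least $1/2$.

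The divergence of $\mathcal N(u,\sigma^2A_1)$ from $\mathcal N(u_0,\sigma^2A_1)$ is at most $N/2$. So the same event has probability at least $e^{-N}/4$ under the latter law, which we can sample. Draw $\lceil e^{2N}\rceil$ samples, apply every map in the list, and recurse on every output with $\Delta/2$. After $O(\log L)$ rounds we have $\exp(K\ell^{O(1)})$ candidates. With probability at least $1-L^{-2}$, one of them satisfies $|u-u_0|_1\le\Delta_1$. On the failure event we take $F=0$.

\paragraph{Features for the mean of the estimator.}
Now apply Lemma~\ref{lem:estimator} with $j=2$, $\tau=L/\sqrt{n_2}$ and $\sigma^2=\Delta_1^2/N$, and let $\bar u=\E\hat u(v)$. Here $s=128^2\epsilon^{-4}K^{3/20}/N\le K^{-17/20}$, and the hypothesis again holds for large $c$. The bound on $|u-\bar u|_2$ follows from \eqref{eq:bias}. Since $\sigma^2\lesssim K^{-3/8}$, \eqref{eq:var} gives
\[
\E|\hat u(v)-\bar u|_2^2\lesssim K^{-3/8}\big(K^{11/20}+K^{11/10}+K^{11/8}\big)\lesssim K .
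\]
We build one space for each candidate $u_0$ and each map $\hat u$, and let $V_t$ be their sum. Consider the correct pair. Define
\[
Y_x(g_1,\dots,g_N)=t\Big\langle\hat u\Big(u_0+\frac{\Delta_1}{N}A_1^{1/2}\sum_{a=1}^Ng_a\Big),\,x\Big\rangle ,
\]
and let $\xi=A_1^{-1/2}(u-u_0)/\Delta_1$, so that $\|\xi\|\le1$. If the $g_a$ are independent with law $\mathcal N(\xi,I)$, then the argument of $\hat u$ has law $\mathcal N(u,\sigma^2A_1)$. So $Y_x$ has mean $t\inner{\bar u,x}$. Since $\Sigma\preceq A_2^{-1}$, we have $\E_x\Var(Y_x)\lesssim K$ and $\E_x\E Y_x^2\le L^{O(1)}$. Clip $Y_x$ at a large power of $L$. This does not increase the variance, and it changes the mean by at most $L^{-2}$ on average over $x$.

Next we discretize. For each $a\le N$, draw an independent set of $\nu=L^{O(1)}$ standard Gaussian vectors. Let $\pi_a$ be the distribution on this set with $\pi_a(g)\propto e^{\inner{\xi,g}}$. The likelihood ratio $e^{\inner{\xi,g}-\|\xi\|^2/2}$ has mean $1$ and second moment at most $e$. Hence replacing $\mathcal N(\xi,I)$ by $\pi_a$ changes the mean of a function bounded by $1$ by $O(\nu^{-1/2})$ in expectation. Replace the coordinates one at a time, with $\nu$ large enough. The mean $h(x)$ and the variance of $Y_x$ under $\pi=\prod_a\pi_a$ then satisfy
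\[
\E|h(x)-t\inner{\bar u,x}|\le2L^{-2},\qquad\E\,\Var_\pi(Y_x)\lesssim K ,
\]
where the expectations are over $x$ and the sampled sets.

Apply Lemma~\ref{lem:operator} with $\V=(\mathbb{C}^\nu)^{\otimes N}$, and let $X_x$ be multiplication by $Y_x$. This operator does not depend on $u$. Let $\G_1$ consist of the $N\nu^2$ matrix units acting on a single factor, and let $\G_2=\{I\}$ and $r_2=1$. Take $\W=\mathbb{C}$, $M_2=0$ and
\[
\Phi=\bigotimes_a\sqrt{\pi_a},\qquad M_1=\frac{r_1^2}{N}\sum_a(I-\Pi_a),
\]
where $\Pi_a$ projects the $a$-th factor onto $\sqrt{\pi_a}$. The $\Pi_a$ commute, so $\frac{r_1^2}{N}(I-\Phi\Phi^*)\preceq M_1\preceq r_1^2I$. The vector $(X_x-h(x))\Phi$ is orthogonal to $\Phi$ and has squared norm $\Var_\pi(Y_x)$. So \eqref{eq:form} holds with $\beta(x)^2=N\Var_\pi(Y_x)/r_1^2$. Choosing $r_1=K\ell^{O(1)}$ gives $\E\beta^2\le\ell^{-2}$, and Lemma~\ref{lem:large} follows.\qed

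\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Write $z=z_2$ and $k=\lceil\sqrt K\rceil$. Let $\mathcal P$ be the space of real polynomials in $z$ of degree at most $k$, with the inner product
\[
\inner{p,q}_*=\E[pq]+L^{-ck}\inner{\mathrm{coef}(p),\mathrm{coef}(q)} .
\]
Choose the constant $c$ so that the second term is at most $1$ when $p=q=\inner{v,z}^a$, $a\le k$ and $\|v\|\le2B$. If $\|p\|_*\le1$, then $\E p^2\le1$ and $|p|\le L^{O(k)}$ on the cell. Applying (R2) to the distribution proportional to $p^2P$ gives
\begin{equation}\label{eq:mean}
\|\E[p^2z]\|^2\lesssim\lambda_2k .
\end{equation}

Let $\V$ be the complexification of $\mathcal P\oplus\mathcal P$, so that $\log\dim\V\lesssim k$. For $v\in\reals^d$, define a real symmetric operator $T_v$ by
\[
\inner{(p,p'),T_v(q,q')}=\E\big[(pq-p'q')\inner{v,z}\big].
\]
Its spectrum is symmetric, so $\Lambda(v):=\lambda_{\max}(T_v)=\|T_v\|$ is a seminorm in $v$. On each summand, $T_v$ has the form $\pm R^*\inner{v,z}R$, where $R:\mathcal P\to L_2(P)$ is a contraction. Hence $\sum_aT_{e_a}^2\preceq(4n_2/\epsilon)I$ by (R1), where the $e_a$ are the standard basis vectors.

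Let $g\sim\mathcal N(0,\eta^2I)$. The tail bound for matrix Gaussian series \cite{Tropp} states that
\[
\prob[\Lambda(g)\ge t]\le2\dim\V\cdot\exp\Big(-\frac{t^2}{2\eta^2\|\sum_aT_{e_a}^2\|}\Big).
\]
So we can choose $\eta^2=k/(n_2\ell^{O(1)})$ such that $\E\Lambda(g)\le k/100$, and such that the event
\[
\mathcal E=\{\Lambda(g)\le k,\ \|g\|\le L^3\}
\]
fails with probability at most any prescribed inverse power of $L$.

\paragraph{Splitting $w$.}
The function $\bar\Lambda(v)=\E\Lambda(v+g)$ is smooth, even and convex, and $\bar\Lambda\ge\Lambda$. Let $\Gamma=50B^2/k\lesssim K^{-1/40}$, and let $w'$ minimize $\frac12\|w-v\|^2+\Gamma\bar\Lambda(v)$ over $v$. Comparison with $v=0$ and the first-order condition give
\begin{equation}\label{eq:prox}
\|w'\|\le2B,\qquad\Lambda(w')\le k/50,\qquad w-w'=\Gamma\,\E\nabla\Lambda(w'+g).
\end{equation}

\paragraph{The light-tailed part.}
Let $\nu_a=\|\inner{w',z}^a\|_*$. The moment $\E\inner{w',z}^{2a}$ is the matrix element of $T_{w'}$ between $\inner{w',z}^a$ and $\inner{w',z}^{a-1}$. So for $1\le a\le k$ we have $\nu_a^2\le\frac k{50}\nu_a\nu_{a-1}+1$, and hence $\nu_a\le\frac k{50}\nu_{a-1}+1$. Since $\nu_0\le2$, induction gives $\nu_k\le2(k/25)^k$. The Taylor polynomial of degree $k-1$ therefore approximates $e^{i\inner{w',z}}$ in $\|\cdot\|_1$ within $\nu_k/k!\le2(e/25)^k\le L^{-2}$.

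\paragraph{Curvature.}
We use Alexandrov's theorem \cite[Section 6.4]{EG}. It states that a convex function has a second-order Taylor expansion almost everywhere, whose Hessian is the absolutely continuous part of the positive semidefinite distributional Hessian. Let $\mu_g$ and $\Xi_g$ be the gradient and Hessian of $\Lambda$ at $w'+g$. Gaussian integration by parts gives
\begin{equation}\label{eq:curv}
\E\,\tr\,\Xi_g\le\tr\nabla^2\bar\Lambda(w')=\eta^{-2}\E\inner{g,\mu_g}\le\eta^{-2}\E\Lambda(g)\lesssim n_2 .
\end{equation}

Let $\varphi_g$ be a measurable choice of real unit top eigenvector of $T_{w'+g}$, and let $D_g=\Lambda(w'+g)I-T_{w'+g}\succeq0$. For fixed $z$ and $t\to0$,
\[
0\preceq\Lambda(w'+g+tz)I-T_{w'+g+tz}=D_g-t\big(T_z-\inner{\mu_g,z}\big)+\tfrac12t^2z^\top\Xi_gz+o(t^2).
\]
Evaluate this quadratic form at $\varphi_g+t\psi$. The term of order $t$ must vanish, so $\inner{\mu_g,z}=\inner{\varphi_g,T_z\varphi_g}$ for all $z\in\reals^d$. By \eqref{eq:mean}, this gives $\|\mu_g\|^2\lesssim\lambda_2k$. The term of order $t^2$ must be nonnegative. Optimizing it over complex multiples of $\psi$ gives
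\begin{equation}\label{eq:second}
\big|\inner{\psi,(T_z-\inner{\mu_g,z})\varphi_g}\big|^2\le\tfrac12\,z^\top\Xi_gz\cdot\inner{\psi,D_g\psi}.
\end{equation}

\paragraph{The heavy-tailed part.}
From now on condition $g$ on $\mathcal E$. Then $D_g\preceq3kI$, and \eqref{eq:curv} loses at most a factor of $2$. By \eqref{eq:prox}, the function $h(x)=\Gamma\,\E_g\inner{\mu_g,z}$ is uniformly within $L^{-2}$ of $\inner{w-w',z}$.

Apply Lemma~\ref{lem:operator} with $X_x=\Gamma T_z$. Let $\G_1=\{I,T_{e_1},\dots,T_{e_d}\}$, and let $\G_2$ consist of all matrix units of $\V$. None of these depends on $w$. Let $\W$ be the $L_2$ space of $g$, and let $\Phi$ be the function $g\mapsto\varphi_g$. Put
\[
(M_1\psi)(g)=\frac{r_1^2}{3k}D_g\psi(g),\qquad M_2=r_2^2(I-\Phi\Phi^*).
\]
These operators have the required form, satisfy $0\preceq M_j\preceq r_j^2I$, and annihilate $\Phi$. At $g$, the vector $(X_x-h(x))\Phi$ equals
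\[
\Gamma\big(T_z-\inner{\mu_g,z}\big)\varphi_g+\big(\Gamma\inner{\mu_g,z}-h(x)\big)\varphi_g .
\]
The first part is controlled by \eqref{eq:second}. The second part is orthogonal to $\Phi$ and has squared norm at most $\Gamma^2\E_g\inner{\mu_g,z}^2$. By Cauchy--Schwarz, \eqref{eq:form} holds with
\[
\beta(x)^2=\Gamma^2\Big(\frac{3k\,\E_gz^\top\Xi_gz}{2r_1^2}+\frac{\E_g\inner{\mu_g,z}^2}{r_2^2}\Big).
\]
Since $\E zz^\top\preceq I$, we obtain
\[
\E_x\beta^2\lesssim\frac{\Gamma^2kn_2}{r_1^2}+\frac{\Gamma^2k\lambda_2}{r_2^2}\lesssim\frac{K^2}{r_1^2}+\frac{K}{r_2^2}.
\]
Take $r_1=K\ell^{c'}$ and $r_2=\sqrt K\ell^{c'}$, with $c'$ a large constant, so that $\E_x\beta^2\le\ell^{-2}$. The size condition of Lemma~\ref{lem:operator} holds, because $\log|\G_1|\lesssim1$ and $\log|\G_2|\lesssim\sqrt K$.

We obtain a small space containing a function that is bounded by $2$ and is within $O(1/\ell)$ of $e^{i\inner{w-w',z}}$ in $\|\cdot\|_1$. Its product with the Taylor polynomial of $e^{i\inner{w',z}}$ is within $O(1/\ell)$ of $e^{i\inner{w,z}}$. We let $V'$ be spanned by the products of this space with $\mathcal P$. This proves Lemma~\ref{lem:small}.\qed

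\end{document}
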